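# Nearly Instance-Optimal Best Arm Identification for Decreasing Bandits with Positive Mixtures of Power Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pulls are needed to identify, among $K$ arms with decreasing losses, the arm with the lowest expected loss after $N$ pulls. Existing model-based methods must be given a finite list of decay exponents. We assume only that each loss curve is a constant plus a positive mixture of power laws, with unknown and possibly infinitely many exponents. Our optimality results concern unit Gaussian noise and curves whose total decrease is at most 1.

For every such curve we determine, up to a power of $\log N$, how accurately its value at $N$ can be certified from $n\le N/2$ pulls. The answer is an explicit functional of the mixing measure. We also give a single algorithm that errs with probability at most $\delta$ on the whole class. On every instance, its budget requirement is within a factor 8 of the lower bound for error probability $(\delta/KT)^{C}$, where $T$ is the budget and $C$ is universal.

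For a fixed curve, the stationary accuracy $n^{-1/2}$ is retained up to a factor $N^{o(1)}$ if and only if the mixing measure satisfies a zero-capacity condition. We compute the exact exponent for mixing densities bounded below on finitely many intervals. For example, let $0<\rho<1/2$, and consider a gap $\Delta=N^{-\alpha}$ with $0<\alpha\le2\rho(1-\rho)$. The curve $\tau^{-\rho}$ needs $\Delta^{-2+o(1)}$ pulls, whereas $\tau^{-\rho}/(1+\log\tau)$ needs $\Delta^{-1/\sqrt{\rho(1-\rho)}+o(1)}$.

## 1 INTRODUCTION

Bandit algorithms are often used to choose among optimizers or learning algorithms. An arm then improves each time it is pulled, and its early losses may say little about its final rank. In best arm identification (BAI) for *decreasing bandits*, arm $i$ has expected loss $f_i(\tau)$ at its $\tau$-th pull. The learner seeks the arm minimizing $f_i(N)$ for a target pull count $N$, preferably with far fewer than $N$ pulls per arm.

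The cost depends on what is assumed about the curves. Let $\Delta_i$ be the gap of arm $i$ at the target, and let $H=\sum_{i\ne i^*}\Delta_i^{-2}$ be the complexity of the stationary problem.

- If the curves are only known to be convex, with decrements $O(\tau^{-1-\rho})$, a budget of order $\sum_{i\ne i^*}\Delta_i^{-1/\rho}$ can be necessary (Mussi et al., 2024).
- If they are combinations of $d$ known powers $\tau^{-\rho_m}$ with $\rho_m<1/2$, a budget of order $H$ times a *model complexity* suffices, up to logarithmic factors (Takemori et al., 2024).

The second guarantee is much stronger for slow decay, but it rests on a finite model that is rarely known. We therefore ask which curves can be handled at the stationary cost when no finite model is trusted, and what the other curves cost. We work with the class $\mathcal F$ of all curves

$$
f(\tau)=c+\int_{(0,\infty)}\tau^{-\rho}\,\mu(d\rho),\qquad c\in\mathbb R,\quad \mu\ \text{a finite positive measure}. \tag{1}
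$$

Each arm has its own unknown $c$ and $\mu$.

**Contributions.** We answer both questions curve by curve. The efficiency results assume that $\mu$ has mass at most 1 and that the noise is independent and 1-subgaussian. The lower bounds use standard Gaussian noise and apply to algorithms that are reliable on all of $\mathcal F$.

1. We define a model complexity $\Gamma_f$ for each curve. Our main theorem shows that it determines the extrapolation error from $2\le n\le N/2$ pulls up to a power of $\log N$, with no regularity assumption on $\mu$ (Theorem 4.2).
2. We give one algorithm whose budget matches an instance-wise lower bound within a factor 8, after $\log(1/\delta)$ is replaced by $O(\log(KT/\delta))$ (Theorems 4.3 and 6.1). It needs no information about the exponents.
3. We characterize the fixed curves whose model complexity is $N^{o(1)}$. All mixtures over a compact set of exponents in $(0,1/2)$ have this property if and only if the set has zero logarithmic capacity (Theorem 5.2).
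4. We compute the exact exponent of the number of pulls for polynomially small gaps, when the exponents below $1/2$ fill finitely many intervals with density bounded below (Theorem 5.3).

All proofs are in Appendix A.

## 2 RELATED WORK

Cella et al. (2021) study losses $\alpha\tau^{-\rho}+\beta$ with a known common exponent. Takemori et al. (2024) allow several known exponents and analyze Sequential Halving with least squares and LASSO estimators. Namura and Takemori (2026) apply that model to the allocation of local searches. These two papers allow coefficients of either sign, so their setting is not contained in ours. The model-free analysis of Mussi et al. (2024) covers a larger class of curves than (1).

In the variable $\log\tau$, a curve in $\mathcal F$ is completely monotone up to a constant. The closest analytic work is that of Brown and Grabovsky (2024). They find the worst-case exponent for extrapolating completely monotone functions from a fixed interval. They also pose the local problem around a given function, solve it for a single exponential, and treat general functions through optimality conditions and numerics. Theorem 4.2 solves the corresponding local problem for the norm that arises in decreasing bandits, up to logarithmic factors, for every normalized curve. Batenkov et al. (2018) use weighted potential theory for minimax extrapolation of entire functions. The ambiguity and conditioning of fitted scaling laws are studied by Mlodozeniec and Frei (2026) and Zhao and Ren (2026).

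We borrow several tools. Local moduli of continuity serve as benchmarks for confidence intervals in Cai et al. (2013), and the regularizing effect of positivity is familiar from Slawski and Hein (2013). Squared Blaschke products are classical in rational approximation of Markov functions (Gonchar, 1978). Our lower bound uses Müntz–Legendre functions (Borwein et al., 1994) and the insertion identity for Gibbs point processes (Nguyen and Zessin, 1979). Our sampling rule follows LUCB (Kalyanakrishnan et al., 2012), and we analyze it by the witness argument of Kahan (1991).

## 3 PRELIMINARIES

### 3.1 Problem Setting

An instance consists of $K\ge2$ curves $f_1,\dots,f_K\in\mathcal F$. The $\tau$-th pull of arm $i$ returns $y_{i,\tau}=f_i(\tau)+\xi_{i,\tau}$, where the $\xi_{i,\tau}$ are independent and 1-subgaussian. The learner knows $N$. It pulls arms adaptively and then either returns an arm or abstains.

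An algorithm is *$\delta$-correct* if, on every instance in $\mathcal F^K$, it returns an arm that does not minimize $f_i(N)$ with probability at most $\delta$.

When discussing budgets, we assume that the best arm $i^*$ is unique. We put $\Delta_i=f_i(N)-f_{i^*}(N)$ for $i\ne i^*$, and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$.

### 3.2 Assumptions

A curve is *normalized* if $\mu$ has mass at most 1. This holds whenever its values lie in $[0,1]$. Normalization is used to bound budgets, and is not needed for correctness.

Positivity of $\mu$ cannot simply be dropped. Signed sums of powers interpolate arbitrary values at $1,\dots,n$ and $N$, so without another restriction no extrapolation is possible.

### 3.3 Problem Complexity

Let $\|h\|_n^2=\sum_{\tau=1}^n h(\tau)^2$. The *local moduli* of $f$ are

$$
\omega_f^\pm(n,r)=\sup\{\pm(g(N)-f(N)):\ g\in\mathcal F,\ \|g-f\|_n\le r\}.
$$

They are non-increasing in $n$ and non-decreasing in $r$. Shifting $f$ by a constant shows that they are at least $r/\sqrt n$. The radius $r$ corresponds to error probability $e^{-\Theta(r^2)}$.

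The complexity of an instance is

$$
T^*(r)=\min\Big\{\sum_i n_i:\ \omega^+_{f_{i^*}}(n_{i^*},r)+\omega^-_{f_i}(n_i,r)<\Delta_i\ \text{ for all } i\ne i^*\Big\}, \tag{2}
$$

where $\min\emptyset=\infty$. Let $n_f^\pm(\Delta,r)=\min\{n:\omega_f^\pm(n,r)<\Delta\}$. Using the sign $+$ for $i^*$ and $-$ for the other arms, we have

$$
\sum_i n_{f_i}^\pm(\Delta_i,r)\ \le\ T^*(r)\ \le\ \sum_i n_{f_i}^\pm(\Delta_i/2,r). \tag{3}
$$

### 3.4 Notation

We put $\ell=4+\log N$. The letter $C$ denotes universal constants, and $x\lesssim y$ means $x\le\ell^Cy$.

We index exponents by $\lambda=1/2-\rho$. The measure $\bar\mu$ is the image, under this change of variable, of the restriction of $\mu$ to $(0,1/2)$. For a finite, possibly empty, multiset $X\subset(0,1/2]$, we put

$$
b_X(\zeta)=\prod_{p\in X}\frac{\zeta-p}{\zeta+p}.
$$

## 4 GENERAL LOSS MODEL

In this section we evaluate the local moduli of an arbitrary normalized curve. We then give an algorithm that attains the complexity (2).

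### 4.1 The Model Complexity

**Definition 4.1** (The model complexity of a curve)**.** For $n\le N$ and $r\ge1$, let

$$
\Gamma_f(n,r)=\inf_{X}\ \inf_{z>1/2}\ \frac{(N/n)^{z-1/2}}{b_X(z)^2}\left(1+\frac1r\int n^{\lambda}\,b_X(\lambda)^2\,\bar\mu(d\lambda)\right). \tag{4}
$$

Note that $\Gamma_f\ge1$ and that $\Gamma_f$ is non-increasing in $r$. One can read $X$ as a finite loss model with exponents $1/2-p$, each counted twice because its position is unknown. The first factor measures how much extrapolation in this model amplifies errors. The integral measures the part of $f$ that the model misses.

**Theorem 4.2.** *There is a universal constant $C$ such that, for every normalized $f\in\mathcal F$, all integers $2\le n\le N/2$, all $r\ge1$ and both signs,*

$$
\ell^{-C}\,\frac{r}{\sqrt n}\,\Gamma_f(n,r)\ \le\ \omega_f^\pm(n,r)\ \le\ \ell^{C}\,\frac{r}{\sqrt n}\,\Gamma_f(n,r).
$$

The formula involves only the measure of $f$, although the competing curves may use any exponents. Positivity prevents a competitor from hiding large mass at exponents that $f$ does not use.

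For the lower bound, we must perturb an arbitrary $\mu$ while keeping it positive. We draw a random finite model from $\mu$, weighted by the normalized determinant of the matrix $(1/(1-\rho_i-\rho_j))_{ij}$. Takemori et al. (2024) maximize the determinant of this matrix to select exponents in their experiments. Each sampled model gives a perturbation that may violate positivity, but the determinant weights make a suitable multiple of their average admissible.

### 4.2 Proposed Method and Upper Bounds

Given a budget $T\ge2$, put

$$
D=\lceil30\log T\rceil,\qquad \beta=\sqrt{D+1}+\sqrt{2\log(KT/\delta)}.
$$

Let $\Pi_n$ be the orthogonal projection of $\mathbb R^n$ onto the span of the first coordinate vector and the vectors $((\log\tau)^j)_{\tau\le n}$, $0\le j<D$. If arm $i$ has been pulled $n$ times, its confidence set is

$$
\mathcal C_i=\{g\in\mathcal F:\ \|\Pi_n(y_{i,\cdot}-g)\|_n\le\beta\}.
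$$

Let $L_i$ and $U_i$ be the infimum and supremum of $g(N)$ over $\mathcal C_i$. Both are values of convex programs.

> **Algorithm 1.** Input: $T,N,K,\delta$. Repeat the following steps.
>
> 1. If some $\mathcal C_i$ is empty, abstain.
> 2. Let $i$ and $j$ be the arms with the smallest and second smallest lower bounds.
> 3. If $U_i<L_j$, return $i$.
> 4. If at least two pulls remain, pull $i$ and $j$. Otherwise abstain.

**Theorem 4.3.** *Let $\delta\in(0,1)$ and $r=30\sqrt{\log(KT/\delta)}$. Algorithm 1 is $\delta$-correct. If the curves are normalized and $T\ge2T^*(r)$, then with probability at least $1-\delta$ it returns $i^*$ after at most $2T^*(r)$ pulls.*

Running several confidence levels together gives a fixed-budget guarantee. General reductions of this kind are studied by Balagopalan et al. (2026).

**Corollary 4.4.** *There is an algorithm with inputs $T,N,K$ that uses at most $T$ pulls and always returns an arm $\widehat i$, with the following guarantees for curves in $\mathcal F$ with values in $[0,1]$.*

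*(i) If $T\ge2(\lceil\log_2T\rceil+1)\,T^*(r)$, then $P(\widehat i\ne i^*)\le2\sqrt{KT}\,e^{-r^2/1800}$.*

*(ii) If $4\le T\le N$ and $\gamma=\max_i\max_{2\le n\le N/2}\Gamma_{f_i}(n,1)^2$, then*

$$
P(\widehat i\ne i^*)\le2\sqrt{KT}\,\exp\Big(-\frac{T}{\gamma H\ell^{C}}\Big).
$$

Part (ii) has the product form found by Takemori et al. (2024). Here the factor $\gamma$ is a property of the true curves, and the learner is not told their exponents or the number of terms.

## 5 THIN AND CONTINUOUS LOSS MODELS

We now use (4) to decide when the stationary cost is retained, and to compute the cost in cases where it is not.

### 5.1 Thin Measures

**Definition 5.1.** For $0<\epsilon<1/2$, let $e_k(\epsilon)$ be the infimum of $\int_{[\epsilon,1/2)}P^2\,d\bar\mu$ over real monic polynomials $P$ of degree $k$. We call $\mu$ *thin* if $e_k(\epsilon)^{1/k}\to0$ as $k\to\infty$, for every $\epsilon$.

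**Theorem 5.2.** *Fix a normalized $f\in\mathcal F$.*

*(i) If $\bar\mu$ consists of at most $d$ atoms, then $\Gamma_f(n,r)\le e(1+\ell)^{2d}$.*

*(ii) We have $\max_{2\le n\le N/2}\Gamma_f(n,1)=N^{o(1)}$ as $N\to\infty$ if and only if $\mu$ is thin.*

*(iii) Let $\Sigma\subset(0,1/2)$ be compact. Every finite positive measure on $\Sigma$ is thin if and only if $\Sigma$ has zero logarithmic capacity.*

Part (i) requires no separation of the exponents. By (ii), if the mixing measures come from a fixed finite family of thin measures, the exponent in Corollary 4.4(ii) is $T/(HN^{o(1)})$.

Conversely, suppose that $\mu$ is not thin. By Theorem 4.2, there are $c>0$ and pairs $(n,N)$, with $N\to\infty$, for which $\Delta=\omega_f^+(n,1)$ satisfies $n\Delta^2\ge N^c$. The two-armed instance $(f,f+\Delta)$ then has $T^*(1)>n\ge HN^c$.

### 5.2 Measures with a Density

Let $A\subset[0,1/2]$ be a nonempty finite union of nondegenerate closed intervals. Start planar Brownian motion at $z$ in the right half-plane, and stop it when it hits $A$ or the imaginary axis. Let $V_A(z)$ be the expected real part of the stopping point.

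**Theorem 5.3.** *Fix a normalized $f$ such that $\bar\mu$ is supported on $A$ and dominates a positive multiple of Lebesgue measure on $A$. Fix $0<\alpha<1/2$. Let $N\to\infty$, with $\Delta=N^{-\alpha+o(1)}$ and $1\le r=N^{o(1)}$. Then, for both signs,*

$$
n_f^\pm(\Delta,r)=N^{a^*+o(1)},\qquad a^*=\inf_{z>1/2}\frac{z-1/2+\alpha}{z-V_A(z)}.
$$

Replacing $V_A$ by zero gives the stationary exponent $2\alpha$. The formula has a closed form in the following example.

**Corollary 5.4.** *Let $f(\tau)=c+\tau^{-\rho}/(1+\log\tau)$ with $0<\rho<1/2$, and let $0<\alpha\le2\rho(1-\rho)$. For $\Delta$ and $r$ as in Theorem 5.3,*

$$
n_f^\pm(\Delta,r)=\Delta^{-1/\sqrt{\rho(1-\rho)}+o(1)}.
$$

By Theorems 4.2 and 5.2(i), the curve $c+\tau^{-\rho}$ needs only $\Delta^{-2+o(1)}$ pulls. A logarithmic correction to a power law thus changes the polynomial order of the budget. For $\rho=0.1$, the exponent is $10/3$, between the stationary exponent 2 and the model-free exponent 10.

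## 6 LOWER BOUNDS

The following bound holds for each instance and places no restriction on how an algorithm allocates its pulls.

**Theorem 6.1.** *Let the noise be standard Gaussian and $\delta\le e^{-9}$. Suppose that a $\delta$-correct algorithm returns $i^*$ with probability at least $3/4$ on a given instance. Then its expected number of pulls on that instance is at least*

$$
\tfrac14\,T^*\Big(\tfrac13\sqrt{\log(1/\delta)}\Big).
$$

To compare this with Theorem 4.3, put $\delta'=(\delta/KT)^{8100}$. Suppose that some $\delta'$-correct algorithm succeeds with probability at least $3/4$ on a normalized instance, using $T_0$ pulls in expectation. That algorithm may be designed for this very instance. If $T\ge8T_0$, then Algorithm 1 succeeds within $8T_0$ pulls with probability at least $1-\delta$. By (3), the pull counts of Section 5 are therefore both necessary and attainable when $\log(KT/\delta)=N^{o(1)}$.

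## 7 CONCLUSION

We determined the cost of extrapolating each normalized positive mixture of power laws, up to logarithmic factors in the error, and gave a nearly instance-optimal BAI algorithm. The stationary complexity survives for thin mixing measures, and fails by a polynomial factor along a sequence of horizons for all others. We have not optimized the logarithmic factors, analyzed the running time of the convex programs, or run experiments. Dependent noise, such as that of a single best-so-far trajectory, is not covered.

# Appendix

## A PROOFS

Sections A.1 and A.2 prove Theorem 4.2. Section A.3 treats the algorithm, Sections A.4 and A.5 prove the results of Section 5, and Section A.6 proves Theorem 6.1.

**Additional notation.** We put $t=\log(N/n)\le\ell$. Let $m$ be the measure $n^\lambda\bar\mu(d\lambda)$ restricted to $[1/\ell,1/2)$, and let $I(X)=\int b_X^2\,dm$. For a function on the imaginary axis, let $\|\varphi\|^2=\frac1{2\pi}\int|\varphi(iy)|^2dy$.

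For $g\in\mathcal F$ with mixing measure $\nu$, put $v(g)=g(1)-g(2)$. Since $1-2^{-\rho}\ge\min(\rho,1)/2$, for normalized $f$ and $n\ge2$ we have

$$
\int\min(\rho,1)\,d\nu\le2v(g),\qquad v(f)\le1,\qquad v(g)\le1+2\|g-f\|_n. \tag{5}
$$

### A.1 UPPER BOUND ON THE LOCAL MODULI

Let $g\in\mathcal F$, with measure $\nu$, satisfy $\|g-f\|_n\le r$. By (5),

$$
\int\min(\rho,1)\,d(\mu+\nu)\le8r.
$$

*Step 1: reduction to a continuous norm.* The exponents $\rho>1/2-1/\ell$ carry total mass at most $32r$ under $\mu+\nu$. They contribute at most $32er\tau^{-1/2}$ to $|g-f|$ on $[1,N]$. This contribution has $\|\cdot\|_n$-norm $\lesssim r$, and its value at $N$ is $\lesssim r\Gamma_f/\sqrt n$.

Let $h$ be $g-f$ with these exponents removed. Then $\|h\|_n\lesssim r$, and it suffices to bound $|h(N)|$.

We have $|h'(\tau)|\le8r/\tau$ for $\tau\ge1$, and $|h'(\tau)|\le8r\tau^{-3/2+1/\ell}$ for $0<\tau\le1$. Hence

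$$
|h(\tau)|\le|h(j)|+8r/j\quad\text{on }[j,j+1],\qquad |h(\tau)|\le|h(1)|+32r\tau^{-1/2+1/\ell}\quad\text{on }(0,1].
$$

It follows that $\int_0^nh^2\,d\tau\lesssim r^2$.

Substitute $\tau=ne^s$ and write

$$
u(s)=\sqrt\tau\,h(\tau)=\int e^{\lambda s}\,\eta(d\lambda),\qquad \eta=m'-m+c'\delta_{1/2},
$$

where $m'$ is a positive measure on $[1/\ell,1/2)$ and $c'\in\mathbb R$. Put $\widehat\eta(\zeta)=\int(\zeta-\lambda)^{-1}\eta(d\lambda)$. On the imaginary axis, $-\widehat\eta$ is the Fourier transform of $u\mathbf 1_{s<0}$. Plancherel's theorem gives $\|\widehat\eta\|^2=\int_0^nh^2\,d\tau\lesssim r^2$.

*Step 2: use of positivity.* Fix $X$ and put

$$
B(\zeta)=b_X(\zeta)^2\,\frac{1/2-\zeta}{1/2+\zeta}.
$$

Then $|B|=1$ on the imaginary axis, $0\le B\le b_X^2$ on $[0,1/2]$, and $B(1/2)=0$. Cauchy's formula and the Cauchy–Schwarz inequality give

$$
\left|\int\frac{B(\lambda)}{1+\lambda}\,\eta(d\lambda)\right|=\left|\frac1{2\pi}\int\frac{B(iy)}{1+iy}\,\widehat\eta(iy)\,dy\right|\le\|\widehat\eta\|.
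$$

Since $m'\ge0$, we obtain $\int B\,dm'\le\frac32(I(X)+\|\widehat\eta\|)$. Therefore

$$
\int B\,d|\eta|\lesssim r+I(X). \tag{6}
$$

*Step 3: a contour integral.* Write $B\widehat\eta=S+R$, where

$$
S(\zeta)=\int\frac{B(\lambda)}{\zeta-\lambda}\,\eta(d\lambda),\qquad R(\zeta)=\int\frac{B(\zeta)-B(\lambda)}{\zeta-\lambda}\,\eta(d\lambda).
$$

Since $\|(\cdot-\lambda)^{-1}\|=(2\lambda)^{-1/2}$, (6) gives $\|S\|\lesssim r+I(X)$, and hence $\|R\|\lesssim r+I(X)$. The function $R$ is rational, vanishes at infinity, and has its poles in the open left half-plane. Cauchy's formula thus gives $|R(\zeta)|\le\|R\|/\sqrt{2\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta>0$.

Let $z\ge1/2+1/\ell$, and consider the boundary of the rectangle $0\le\operatorname{Re}\zeta\le z$, $|\operatorname{Im}\zeta|\le z$. On this contour we have three estimates.

- Its distance from the support of $\eta$ is at least $1/\ell$, so $|S|\lesssim r+I(X)$.
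- We have $\oint|R|\,|d\zeta|\le C\sqrt z\,\|R\|$. Use Cauchy–Schwarz on the left side and the pointwise bound on the other sides.
- We have $|B(\zeta)|\ge|B(z)|\ge b_X(z)^2/(2\ell)$. Indeed, for $0<p<z$, the set where $\left|\frac{\zeta-p}{\zeta+p}\right|<\frac{z-p}{z+p}$ is the open disc with diameter $(p^2/z,z)$, which lies inside the rectangle.

Consequently,

$$
|h(N)|=\frac1{\sqrt N}\left|\frac1{2\pi i}\oint e^{\zeta t}\,\frac{S(\zeta)+R(\zeta)}{B(\zeta)}\,d\zeta\right|\lesssim\frac z{\sqrt n}\,\frac{(N/n)^{z-1/2}}{b_X(z)^2}\,(r+I(X)).
$$

It remains to restrict the range of $z$ in (4). The empty set $X$ gives $\Gamma_f\le1+\sqrt n$, whereas every pair $(X,z)$ has value at least $2^{z-1/2}$. We may therefore assume $z\le C\ell$. Increasing $z$ by $1/\ell$ multiplies the value by at most $e$, so we may also assume $z\ge1/2+1/\ell$. Taking the infimum proves the upper bound. ∎

### A.2 LOWER BOUND ON THE LOCAL MODULI

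For a finite set $Y\subset(0,1/2)$, define coefficients $c_p$ and the Müntz–Legendre function $u_Y$ by

$$
\widehat u_Y(\zeta)=\frac1{(\zeta-1/2)\,b_Y(\zeta)}=\sum_{p\in Y\cup\{1/2\}}\frac{c_p}{\zeta-p},\qquad u_Y(s)=\sum_pc_pe^{ps}.
$$

The coefficients alternate in sign, and $c_{1/2}>0$. Expanding at infinity gives $u_Y(0)=\sum_pc_p=1$ and $u_Y'(0)=1/2+2\sum_{p\in Y}p$.

**Lemma A.1.** *Let $q=|Y|+1$.*

*(i) We have $|u_Y(s)|\le4q$ for $s\le0$.*

*(ii) For $0\le t\le\ell$, there is $z\ge1/2+1/\ell$ such that $u_Y(t)\ge e^{zt}/(e\,\ell\,q\,b_Y(z))$.*

*Proof.* (i) Integrate $e^{\zeta s}\widehat u_Y(\zeta)/(2\pi i)$ around the right half-disc of radius $2q$. On this contour $|e^{\zeta s}|\le1$. On the imaginary axis, $|\widehat u_Y|\le2$. On the arc, $|\widehat u_Y|\le\frac23(1+1/q)^q\le2$. The contour has length $(4+2\pi)q$, which gives the claim.

(ii) We first show that $u=u_Y$ is positive and log-concave on $[0,\infty)$. This is clear for $q=1$, so let $q\ge2$. Recall that a nonzero real exponential sum with $q$ terms has at most $q-1$ real zeros.

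For $p\in Y$, we have $\int_{-\infty}^0u(s)e^{ps}ds=-\widehat u_Y(-p)=0$. Thus $u$ is orthogonal to a Chebyshev system of dimension $q-1$, and changes sign at least $q-1$ times on $(-\infty,0)$. It has no further zeros, so it is positive on $[0,\infty)$.

For each real $a$, Rolle's theorem applied to $e^{-as}u$ gives $q-2$ zeros of $u'-au$ between the zeros of $u$. Hence $u'-au$ has at most one zero to the right of the last zero of $u$. On that half-line, $u'/u$ is therefore injective. It starts at $+\infty$ and tends to $1/2$, so it decreases. This proves log-concavity.

Put $z_0=u'(t)/u(t)$, which lies in $[1/2,q-1/2]$. Log-concavity gives $u(s)\le u(t)e^{z_0(s-t)}$ for $s\ge0$. For $z=z_0+1/\ell$, we obtain

$$
\frac1{q\,b_Y(z)}\le\widehat u_Y(z)=\int_0^\infty e^{-zs}u(s)\,ds\le\ell\,u(t)e^{-z_0t}\le e\,\ell\,u(t)e^{-zt}. \qquad ∎
$$

We now construct the perturbations of $f$.

*Step 1: a random finite model.* Put $\chi(p,p')=|p-p'|/(p+p')$. For $X=(\lambda_1,\dots,\lambda_k)$, let $W(X)=\prod_{i<j}\chi(\lambda_i,\lambda_j)^2$. Define a random finite set $X$ by

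$$
\mathbb E\,\varphi(X)=\frac1Z\sum_{k\ge0}\frac1{k!\,r^k}\int\varphi\,W\,dm^{\otimes k}.
$$

The mass of $m$ is at most $\sqrt n$, so the normalizing constant satisfies $1\le Z<\infty$. The points of $X$ are distinct almost surely, since $W$ vanishes otherwise.

Adding a point $\lambda$ multiplies $W$ by $b_X(\lambda)^2$. Shifting the index of the sum therefore gives, for every $\varphi\ge0$,

$$
\mathbb E\sum_{\lambda\in X}\varphi(\lambda,X\setminus\lambda)=\frac1r\,\mathbb E\int\varphi(\lambda,X)\,b_X(\lambda)^2\,m(d\lambda).
$$

Apply this first to $\varphi=1$. Then apply it to $\varphi=\mathbf 1_E(\lambda)/b_X(\lambda)^2$ for Borel sets $E$, setting $\varphi=0$ where $b_X(\lambda)=0$. We obtain

$$
\mathbb E\,I(X)=r\,\mathbb E|X|,\qquad \mathbb E\sum_{\lambda\in X}\frac{\delta_\lambda}{b_{X\setminus\lambda}(\lambda)^2}\le\frac mr. \tag{7}
$$

To bound $|X|$, partition $[1/\ell,1/2)$ into at most $\ell$ intervals whose endpoints have ratio at most 2. Among $k$ points, at least $(k^2/\ell-k)/2$ pairs share an interval, and each such pair has $\chi\le1/3$. For $k\ge\ell^2$, it follows that

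$$
P(|X|=k)\le\frac{(3\sqrt n\,3^{-k/\ell})^k}{k!}\le\frac1{k!}.
$$

Hence $\mathbb E|X|\le2\ell^2$. By (7) and Markov's inequality, the event

$$
G=\{|X|\le8\ell^2,\ I(X)\le8\ell^2r\}
$$

has probability at least $1/2$.

*Step 2: interlacing exponents.* Let $\lambda_1<\dots<\lambda_k$ be the points of $X$. If $k\le1$, put $Y^+=Y^-=\emptyset$. Otherwise, let $\kappa_j\in(\lambda_j,\lambda_{j+1})$ be the zeros of the derivative of $\prod_i(\zeta-\lambda_i)$, and put

$$
Y^-=\{\lambda_1,\kappa_1,\dots,\lambda_{k-1},\kappa_{k-1}\},\qquad Y^+=Y^-\setminus\{\kappa_{k-1}\}.
$$

By alternation, the function $\pm u_{Y^\pm}$ has negative coefficients at the points $\lambda_j$ and positive coefficients at the points $\kappa_j$.

We bound the negative coefficients. For $k\ge2$ and every $j\le k$, evaluating the derivative at $\lambda_j$ and using $\kappa_i<\lambda_{i+1}$ gives

$$
\prod_{i<k}|\lambda_j-\kappa_i|=\frac1k\prod_{i\ne j}|\lambda_j-\lambda_i|,\qquad \prod_{i<k}(\lambda_j+\kappa_i)\le2\prod_{i\ne j}(\lambda_j+\lambda_i).
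$$

Thus

$$
\prod_{i<k}\chi(\lambda_j,\kappa_i)\ge\frac{|b_{X\setminus\lambda_j}(\lambda_j)|}{2k}. \tag{8}
$$

For $j<k$ and $Y=Y^\pm$, the residue formula gives

$$
|c_{\lambda_j}|=\frac{2\lambda_j}{\lambda_j+1/2}\cdot\frac1{\chi(\lambda_j,1/2)\prod_{p\in Y\setminus\lambda_j}\chi(\lambda_j,p)}\le\frac{2k}{b_{X\setminus\lambda_j}(\lambda_j)^2}. \tag{9}
$$

Here we used $\chi(\lambda_j,1/2)\ge\chi(\lambda_j,\lambda_k)$, the bound $\chi\le1$, and (8). In the same way,

$$
c_{1/2}=\frac1{b_Y(1/2)}\le\frac1{b_{Y^-}(\lambda_k)}\le\frac{2k}{b_{X\setminus\lambda_k}(\lambda_k)^2}.
$$

By (7), the sum of these coefficients in absolute value is integrable on $G$. The coefficients at the points $\kappa_j$ have a common sign, and $\sum_pc_p=1$. Hence $\mathbb E[\mathbf 1_G\sum_p|c_p|]<\infty$.

*Step 3: averaging.* Define

$$
h^\pm(\tau)=\pm\frac r{64\ell^3}\,\tau^{-1/2}\,\mathbb E\big[\mathbf 1_G\,u_{Y^\pm}(\log(\tau/n))\big].
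$$

The term with index $p$ is a multiple of $c_pn^{-p}\tau^{-(1/2-p)}$. So $h^\pm$ is a constant plus a mixture of power laws with a finite signed measure. By (7) and (9), the negative part of this measure, in the variable $\lambda$, is at most

$$
\frac r{64\ell^3}\cdot16\ell^2\cdot\frac{n^{-\lambda}m}{r}\le\bar\mu.
$$

Therefore $f+h^\pm\in\mathcal F$. On $G$ we have $q\le16\ell^2$, so Lemma A.1(i) gives $|h^\pm(\tau)|\le r\tau^{-1/2}/\ell$ for $\tau\le n$. Hence $\|h^\pm\|_n\le r$.

*Step 4: the value at the target.* Fix $X$ in $G$, and take $z$ from Lemma A.1(ii). We have $\chi(z,\kappa_j)\le\chi(z,\lambda_j)$ and $\chi(z,\lambda_j)\ge1/(2\ell)$. Comparing factors gives $b_{Y^\pm}(z)\le(2\ell)^3b_X(z)^2$.

The bracket in (4) for this $X$ is at most $1+8\ell^2+e$, where the last term accounts for $\lambda<1/\ell$. Therefore

$$
u_{Y^\pm}(t)\gtrsim\frac{e^{zt}}{b_X(z)^2}\gtrsim e^{t/2}\,\Gamma_f(n,r).
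$$

Since $P(G)\ge1/2$, we conclude that $\omega_f^\pm(n,r)\ge\pm h^\pm(N)\gtrsim r\,\Gamma_f(n,r)/\sqrt n$. This completes the proof of Theorem 4.2. ∎

### A.3 PROPOSED METHOD

*Proof of Theorem 4.3.* For an orthogonal projection $\Pi$ of rank at most $D+1$ and a vector $\xi$ with independent 1-subgaussian entries, Hsu et al. (2012) give

$$
P\big(\|\Pi\xi\|_n>\sqrt{D+1}+\sqrt{2x}\big)\le e^{-x}.
$$

By a union bound, with probability at least $1-\delta$ we have $f_i\in\mathcal C_i$ for all arms and all pull counts up to $T$. We work on this event. Any returned arm is then the best arm, which proves $\delta$-correctness.

Next we claim that, for $n\le T$ and $\rho>0$,

$$
\|(1-\Pi_n)\tau^{-\rho}\|_n\le\min(\rho,1)/8. \tag{10}
$$

For $\rho\ge4$, approximate by the first coordinate vector and use $\sum_{\tau\ge2}\tau^{-8}<1/64$. For $\rho\le4$, use the Taylor polynomial of $e^{-\rho\log\tau}$. Its error at each $\tau$ is at most $(\rho\log T)^D/D!\le(\rho/4)T^{-30}$. This proves (10).

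Now let $f_i$ be normalized and $g\in\mathcal C_i$. For $n\ge2$, (5) and (10) give

$$
\|g-f_i\|_n\le2\beta+\frac{v(g)+v(f_i)}4\le2\beta+\frac12+\frac12\|g-f_i\|_n.
$$

Thus $\|g-f_i\|_n\le4\beta+1\le r$. The same conclusion holds for $n=1$, since $\Pi_1$ is the identity. It follows that

$$
U_i\le f_i(N)+\omega^+_{f_i}(n,r),\qquad L_i\ge f_i(N)-\omega^-_{f_i}(n,r).
$$

Let $(n_i)$ attain the minimum in (2), and put $\theta=f_{i^*}(N)+\omega^+_{f_{i^*}}(n_{i^*},r)$. Call an arm *finished* once it has been pulled $n_i$ times. A finished suboptimal arm has lower bound greater than $\theta$. If $i^*$ is finished, then $U_{i^*}\le\theta$.

Suppose that both selected arms $i,j$ are finished. Since $L_i\le L_{i^*}\le\theta$, we have $i=i^*$. Then $U_i\le\theta<L_j$, and the algorithm stops. Every round that makes pulls therefore pulls an unfinished arm, and there are at most $T^*(r)$ such rounds. ∎

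*Proof of Corollary 4.4.* Put $J=\lceil\log_2T\rceil$. For $j=0,\dots,J$, run a copy of Algorithm 1 with budget $\lfloor T/(J+1)\rfloor$ and $\delta_j=\exp(-2^j)$. The copies share stored observations, so each sees exactly what it would see if run alone. Return the answer of the largest $j$ that does not abstain. If there is none, or if the copies have budget below 2, return any arm.

(i) Since $\omega^+_f\ge r/\sqrt n$ and all gaps are at most 1, the hypothesis implies $r^2\le T$. Take the largest $j\ge0$ with $900(\log(KT)+2^j)\le r^2$. Then $j\le J$. If no such $j$ exists, the claimed bound exceeds 1.

By Theorem 4.3, copy $j$ returns $i^*$ except with probability $\delta_j$. Each higher copy $j'$ returns a wrong arm with probability at most $\delta_{j'}$. The total error is at most $2\delta_j$, and $2^{j+1}>r^2/900-\log(KT)$. This gives (i).

(ii) Put $r^2=T/(\gamma H\ell^{C_2})$ and $n_i=\lceil\ell^{C_1}\gamma r^2/\Delta_i^2\rceil$. If $r<1$, the claim is trivial. Otherwise choose $C_1$ large, and then $C_2$ large enough that $\sum_in_i\le T/(2J+2)\le N/2$. Theorem 4.2 gives $\omega^\pm_{f_i}(n_i,r)<\Delta_i/2$, so (3) and part (i) apply. ∎

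### A.4 THIN MEASURES

*Proof of Theorem 5.2.* For $x>0$, we will use the bound

$$
b_X(1/2+x)^{-1}\le(1+1/x)^{|X|}. \tag{11}
$$

(i) Let $X$ be the set of atoms, so that the integral in (4) vanishes. Apply (11) with $x=1/\ell$.

(ii) Suppose that $\mu$ is thin. Fix $\epsilon$ and put $k=\lceil\epsilon\ell\rceil$. Projecting the zeros of a polynomial onto $[\epsilon,1/2]$ does not increase its modulus on that interval. So $e_k(\epsilon)$ is attained by a polynomial whose multiset of zeros $X$ lies in $[\epsilon,1/2]$. For this $X$,

$$
\int n^\lambda b_X^2\,d\bar\mu\le N^\epsilon+\sqrt N\,(2\epsilon)^{-2k}e_k(\epsilon)=N^\epsilon+o(1).
$$

Using (11) with $x=\sqrt\epsilon$ gives $\Gamma_f(n,1)\le N^{\epsilon+3\sqrt\epsilon+o(1)}$, uniformly in $n$. Now let $\epsilon\to0$.

Conversely, suppose that $e_k(\epsilon)\ge e^{-Mk}$ for some $\epsilon,M>0$ and infinitely many $k$. For such $k$, put

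$$
n=\lceil e^{(M+4)k/\epsilon}\rceil,\qquad N=n\lceil e^{\epsilon k}\rceil.
$$

Consider any pair $(X,z)$ in (4). Both factors in (4) are at least 1, so it suffices to show that one of them is large.

If $\sum_{p\in X}p>\epsilon k/2$, then $\log b_X(z)^{-2}\ge4\sum_pp/z\ge2\epsilon k/z$. The logarithm of the first factor is therefore at least $\epsilon k(z-1/2+2/z)\ge2\epsilon k$.

Otherwise, at most $k$ points of $X$ are at least $\epsilon/2$. For $\lambda\in[\epsilon,1/2)$, each of them satisfies $\chi(\lambda,p)\ge|\lambda-p|$. Each smaller point satisfies $\chi(\lambda,p)\ge e^{-3p/\epsilon}$. Since $e_j(\epsilon)$ is non-increasing in $j$,

$$
\int n^\lambda b_X^2\,d\bar\mu\ge n^\epsilon e^{-3k}e_k(\epsilon)\ge e^k.
$$

In both cases the value is at least $e^{2\epsilon k}$. As $\log N=O(k)$, we have $\Gamma_f(n,1)\ge N^c$ along this sequence, for some $c>0$.

(iii) We use two classical facts about a compact set $\Sigma$ (Ransford, 1995, Chapters 3 and 5).

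First, the least supremum norm on $\Sigma$ of a monic polynomial of degree $k$ has $k$-th root tending to $\operatorname{cap}\Sigma$. So zero capacity implies that every finite measure on $\Sigma$ is thin.

Second, if $\operatorname{cap}\Sigma>0$, its equilibrium measure $\mu$ satisfies $\int\log|\rho-w|\,\mu(d\rho)\ge\log\operatorname{cap}\Sigma$ for all $w\in\mathbb C$. Jensen's inequality then gives $\int P^2d\mu\ge(\operatorname{cap}\Sigma)^{2k}$ for every monic $P$ of degree $k$. This measure is not thin. ∎

### A.5 MEASURES WITH A DENSITY

*Proof of Theorem 5.3.* Write $V=V_A$. We first show that, for fixed $0<a<1$ and $n=\lceil N^a\rceil$,

$$
\frac{\log\Gamma_f(n,r)}{\log N}\longrightarrow\inf_{z>1/2}\big\{(1-a)(z-1/2)+aV(z)\big\}. \tag{12}
$$

*Lower bound in (12).* Fix $\epsilon>0$. At the cost of a factor $N^\epsilon$, we may restrict (4) to $z\ge1/2+\epsilon$.

Let $\pi_z$ be the density on $A$ of the Brownian stopping point. Its total mass is at most 1. On each interval of $A$, it is dominated by the hitting distribution of that interval in the whole plane. By Harnack's inequality, this is at most a constant times the arcsine density, uniformly for $z\ge1/2+\epsilon$. Hence $\int\pi_z\log\pi_z$ is bounded above by a constant depending only on $A$ and $\epsilon$.

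The function $\log|b_X|$ is subharmonic and non-positive in the right half-plane, and vanishes on the imaginary axis. Therefore

$$
\log b_X(z)^2+V(z)\log n\le\int_A\pi_z(\lambda)\log\big(n^\lambda b_X(\lambda)^2\big)\,d\lambda\le\log\Big(1+\int n^\lambda b_X^2\,d\bar\mu\Big)+O(1).
$$

The last step uses Jensen's inequality, the bound on $\int\pi_z\log\pi_z$, and the lower bound on $\bar\mu$. The $O(1)$ term is uniform in $X$, $z$ and $n$. Since $r=N^{o(1)}$, letting $N\to\infty$ and then $\epsilon\to0$ proves the lower bound.

*Upper bound in (12).* For small $\epsilon$, the set $A'=A\cap[\epsilon,1/2]$ is again a finite union of nondegenerate intervals.

The function $V_{A'}$ is continuous, harmonic off $A'$, and at most $\operatorname{Re}\zeta$, with equality on $A'$. It is therefore superharmonic in the right half-plane. It vanishes on the imaginary axis and at infinity. The same statements hold for $V$, so the minimum principle gives $V_{A'}\le V$. By the Riesz representation theorem, there is a finite positive measure $\nu$ on $A'$ with

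$$
V_{A'}(\zeta)=\int\log\left|\frac{\zeta+p}{\zeta-p}\right|\nu(dp).
$$

Choose multisets $X_n\subset A'$ such that $\frac2{\log n}\sum_{p\in X_n}\delta_p\to\nu$ weakly. For fixed $z>1/2$, this gives $b_{X_n}(z)^{-2}=n^{V_{A'}(z)+o(1)}$.

To estimate $b_{X_n}$ on $A'$, truncate the kernel at a level $M$. For fixed $M$, the truncated potentials of the discrete measures converge uniformly to that of $\nu$. As $M\to\infty$, the latter converges uniformly on $A'$ to $V_{A'}(\lambda)=\lambda$, by Dini's theorem. Hence $b_{X_n}(\lambda)^2\le n^{-\lambda+o(1)}$ uniformly on $A'$.

The integral in (4) is thus at most $N^\epsilon+N^{o(1)}$. Taking the infimum over $z$ and letting $\epsilon\to0$ completes the proof of (12).

*Inversion.* By (12) and Theorem 4.2,

$$
\frac{\log\omega_f^\pm(\lceil N^a\rceil,r)}{\log N}\longrightarrow E(a):=\inf_{z>1/2}\big\{z-1/2-a(z-V(z))\big\}.
$$

Since $0\le V\le1/2$ and $V(z)\to0$ at infinity, we have $2\alpha\le a^*<1$.

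If $a^*<a<1$, the definition of $a^*$ gives $E(a)<-\alpha$. If $0<a<a^*$, the inequality $z-V(z)\le(z-1/2+\alpha)/a^*$ gives $E(a)\ge-\alpha a/a^*>-\alpha$. The theorem follows because the moduli are non-increasing in $n$. ∎

*Proof of Corollary 5.4.* We have $\tau^{-\rho}/(1+\log\tau)=\int_0^\infty\tau^{-\rho-x}e^{-x}dx$. So Theorem 5.3 applies with $A=[0,w]$, where $w=1/2-\rho$.

The bounded harmonic function $\operatorname{Re}(\zeta-\sqrt{\zeta^2-w^2})$ has the boundary values that define $V_A$, and hence equals $V_A$. Thus

$$
a^*=\inf_{z>1/2}\frac{z-1/2+\alpha}{\sqrt{z^2-w^2}}.
$$

The derivative of this ratio has the sign of $z(1/2-\alpha)-w^2$. It is non-negative for all $z\ge1/2$ when $\alpha\le2\rho(1-\rho)$. The infimum is then the value at $z=1/2$, namely $\alpha/\sqrt{\rho(1-\rho)}$. ∎

### A.6 LOWER BOUNDS

*Proof of Theorem 6.1.* Put $r=\frac13\sqrt{\log(1/\delta)}$. Let $T_i$ be the number of pulls of arm $i$. We may assume that $\mathbb ET_i<\infty$ for all $i$. Put $n_i=\lfloor4\,\mathbb ET_i\rfloor$. It suffices to show that $(n_i)$ satisfies the constraints in (2).

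Suppose that the constraint for some arm $i$ fails. For every $\epsilon>0$, there are then $g_{i^*},g_i\in\mathcal F$ with

$$
\|g_{i^*}-f_{i^*}\|_{n_{i^*}}\le r,\qquad\|g_i-f_i\|_{n_i}\le r,\qquad g_{i^*}(N)+\epsilon>g_i(N).
$$

Replace these two arms by $g_{i^*}+\epsilon$ and $g_i$. In the new instance, $i^*$ is not a best arm.

Let $\mathcal E$ be the event that the algorithm returns $i^*$ with $T_{i^*}\le n_{i^*}$ and $T_i\le n_i$. By Markov's inequality, $\mathcal E$ has probability at least $1/4$ in the original instance. By $\delta$-correctness, it has probability at most $\delta$ in the new one.

The event $\mathcal E$ depends only on the first $n_{i^*}$ and $n_i$ observations of the two changed arms, the observations of the other arms, and the algorithm's random seed. The Kullback–Leibler divergence between the two laws of these variables is at most $\frac12\big((r+\epsilon\sqrt{n_{i^*}})^2+r^2\big)$. Applying the data processing inequality to $\mathcal E$ and letting $\epsilon\to0$ gives

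$$
\tfrac19\log(1/\delta)=r^2\ge\tfrac14\log(1/\delta)-\log2.
$$

This is false for $\delta\le e^{-9}$. Hence $T^*(r)\le\sum_in_i\le4\,\mathbb E\sum_iT_i$. ∎
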